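\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Tol}{\mathrm{Tol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\inn}{\mathrm{in}}

\begin{document}

\title[]{Polynomial complexity of Deterministic and Stochastic Dual Dynamic Programming with inexact cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much can be gained by solving the subproblems of Dual Dynamic Programming (DDP) and of its stochastic version (SDDP) inexactly. We describe a subproblem solver which, after an initialization, takes at most one warm-started Newton step per call and sees the other stages only through trial points and affine cuts. With this solver, inexact DDP solves a linear program with $T$ stages and $n$ variables per stage to accuracy $\Tol$ in $O((nT)^{3/2}\log(nT\Delta/\Tol))$ iterations, where $\Delta$ bounds the initial gap. Earlier bounds for DDP are exponential in $n$ or doubly exponential in $T$. The errors of the solver are large at first and then decrease geometrically. Large errors are necessary: on a linear program of size polynomial in $m$, every run with uniformly small errors takes $2^m$ iterations, however the approximate solutions are chosen. The upper bound extends to stochastic conic programs with $S$ equally likely scenarios, where the number of passes through the scenario tree grows like $\sqrt S$. Finally, we show that black-box methods need $S^{1/3-\gamma}$ passes for every $\gamma>0$, even when $n$, $T$, and $\log(1/\Tol)$ are polylogarithmic in $S$.
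\end{abstract}

\maketitle

\section{Introduction}

Nested Decomposition \cite{birge} and its sampling variant, Stochastic Dual Dynamic Programming (SDDP) \cite{pereira}, are the standard methods for multistage stochastic convex programs. On deterministic problems both reduce to Dual Dynamic Programming (DDP). In these methods the stages communicate in two ways only: a trial point is sent forward and an affine cut is sent backward.

Let $T$ be the number of stages, $n$ the dimension, and $\Tol$ the required accuracy. The iteration bounds of \cite{lan,zhangsun,julan,leclere} grow at least like $(1/\Tol)^n$. The bounds of \cite{bglm,barros} do not involve $n$, but they contain a power of $1/\Tol$ with exponent at least $2^{T-1}-1$. For $T=2$ one can use a polynomial cutting plane method \cite{vaidya}, but nesting such a method gives a bound exponential in $T$. We know of no version of DDP with a bound polynomial in $n$, $T$, and $\log(1/\Tol)$, even for deterministic linear programs.

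Following the two-stage method of \cite{zakeri}, Guigues \cite{guigues18} studied Inexact SDDP (ISDDP) for linear programs, in which the forward and backward subproblems of stage $t$ and iteration $k$ are solved with errors $\delta_t^k$ and $\varepsilon_t^k$; see \cite{guigues20,gms} for nonlinear problems. That paper makes two points:
\begin{itemize}
\item[(i)] errors do little harm, since bounded errors cause a bounded loss and vanishing errors cause none;
\item[(ii)] errors should help, if they are large in the early iterations and stages and are reduced later.
\end{itemize}
Point (i) is proved there. Point (ii) is supported by experiments in which the CPU time drops by 6\% to 11\%. Later complexity analyses that allow errors \cite{julan,leclere} also treat them as a loss to be controlled.

The aim of this paper is to prove (ii) in a strong form: errors can reduce the \emph{number of iterations} from exponential to polynomial. Such a statement needs a restriction on the solver, since a solver that knew the whole problem could simply return an optimal solution of it. We require the solver to be \emph{local}. Apart from a few global parameters, it knows only the data of its own subproblem and the trial points and cuts it has received. Our results are the following.
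\begin{itemize}
\item[(A)] We give a local solver for which inexact DDP solves a strictly feasible linear program in
$$
O\big((nT)^{3/2}\log(nT\Delta/\Tol)\big)
$$
iterations, where $\Delta$ bounds the initial gap (Theorem \ref{thmmain}). After the initialization, each subproblem costs $O(n^3)$ arithmetic operations. For stochastic conic programs with $S$ equally likely scenarios and barrier parameter $\vartheta$, the bound is
$$
O\big(nT\sqrt{\vartheta TS}\,\log(\vartheta TS\Delta/\Tol)\big)
$$
if each iteration visits all scenarios. It is multiplied by $O(S\log 2S)$ if each iteration samples one scenario. The error bounds decrease linearly in $t$, as proposed in \cite{guigues18}, and geometrically along the iterations.
\item[(B)] Large errors are necessary. We construct a linear program of size polynomial in $m$ on which every run with uniformly small errors needs $2^m$ iterations to reach a fixed relative accuracy (Theorem \ref{thmsmall}). This holds for all solvers, local or not, and in particular for exact DDP with any tie-breaking rule.
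\item[(C)] For $T=2$, the number of passes through the scenarios can be made independent of $S$. We show that this fails when $T$ grows. A method that accesses the last-stage cost through a first-order oracle needs $S^{1/3-\gamma}$ passes, on problems where $n$, $T$, and $\log(1/\Tol)$ are polylogarithmic in $S$ (Theorem \ref{thmrounds}).
\end{itemize}

The solver in (A) makes ISDDP follow the classical short-step barrier method \cite{nn}. Interior point methods that exploit stage structure are well known \cite{rao,blomvall,zhao}, but they pass Hessians or Riccati matrices between the stages. We recover these matrices from differences of cut slopes. Learning a barrier Hessian from gradients also appears, in another setting, in \cite{vladu}. What has to be shown is that this can be done inside ISDDP, where every message must be a feasible and nearly optimal solution of the usual subproblem with the cuts actually stored. We do not claim a better running time than direct methods for the extensive form such as \cite{dly}, and for small $n$ and very large $S$ the bounds of \cite{lan,leclere} remain better than ours.

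Exponential examples for Kelley's method and for DDP are known \cite{nesterov,zhangsun}. The point of (B) is that the instance is small and that all approximate solutions are covered. It uses the known inequalities for lexicographically ordered binary words \cite{laurent}. Result (C) is a lower bound for parallel convex optimization in the sense of \cite{nemirovski,bubeck}, where the bounds are polynomial in the dimension. Its proof combines pointer chasing, conditioning as in \cite{sherali}, and the evaluation of polynomials at a random point as in interactive proofs \cite{lfkn,shamir}.

Section \ref{seccuts} recalls ISDDP and gives a way of bounding its errors. Sections \ref{secsmall}, \ref{secmain}, and \ref{secrounds} prove (B), (A), and (C), respectively, and can be read independently of each other.

\section{Computing inexact cuts on a scenario tree}\label{seccuts}

\subsection{Problem formulation and assumptions}

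Let $T\ge2$, let $x_0$ be given, and set $\cQ_{T+1}\equiv0$. For $t=1,\ldots,T$, let $\cQ_t(x_{t-1})=\mathbb{E}[\mathfrak{Q}_t(x_{t-1},\xi_t)]$, where
\begin{equation}\label{dp}
\mathfrak{Q}_t(x_{t-1},\xi_t)=\min\{c_t^\top x_t+\cQ_{t+1}(x_t):\ A_tx_t+B_tx_{t-1}=b_t,\ x_t\in K_t\}.
\end{equation}
Here $\xi_t=(A_t,B_t,b_t,c_t,K_t)$, $\xi_1$ is deterministic, and each $x_t$ has dimension at most $n$. The cone $K_t$ is closed, convex, and pointed, with nonempty interior and dual cone $K_t^*$. Linear programs correspond to nonnegative orthants.

For a node $v$ of the scenario tree we use the following notation:
\begin{itemize}
\item $a(v)$ is its parent, with $x_{a(v)}=x_0$ for the root, which is the node of stage 1;
\item $C(v)$ is the set of its children and $\cT(v)$ is the subtree formed by $v$ and its descendants;
\item $p_v$ is the probability of moving from $a(v)$ to $v$ and $\pi_v>0$ is the probability of reaching $v$;
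\item $(A_v,B_v,b_v,c_v,K_v)$ are its data and $X_v(x')=\{x\in K_v:A_vx+B_vx'=b_v\}$.
\end{itemize}
We set $S=1/\min_v\pi_v$. This is the number of scenarios when they are equally likely, and $S=1$ for a deterministic problem. A \emph{feasible policy} is a family $x=(x_v)$ with $x_v\in X_v(x_{a(v)})$ for all $v$. It is \emph{interior} if $x_v\in\inte K_v$ for all $v$. Its cost is $\cost(x)=\sum_v\pi_vc_v^\top x_v$. We assume:
\begin{itemize}
\item[(H1)] $\xi_2,\ldots,\xi_T$ are independent and take finitely many values.
\item[(H2)] For every node $v$ and all feasible decisions at its ancestors, $X_v(x_{a(v)})$ is nonempty and bounded.
\item[(H3)] Every $A_v$ has full row rank, and there is an interior feasible policy.
\end{itemize}
The first two assumptions are those of \cite{guigues18}, and the third is usual for interior point methods.

Problems with fixed compact convex decision sets $X_t$ and finite convex costs $f_t(x_{t-1},x_t,\xi_t)$ also fit this form. Work in the affine hull of $X_t$, and take the cone generated by the points $(1,y,x,\theta)$ with $y$ in a large box, $x\in X_t$, and $\theta$ between $f_t(y,x,\xi_t)$ and a large constant. The equality constraints set the first coordinate to $1$ and $y$ to $x_{t-1}$. Then (H2) and (H3) hold.

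\subsection{ISDDP and local solvers}

For each $t\ge2$, ISDDP stores a list of cuts $\theta^l+\langle\beta^l,\cdot\rangle$ for $\cQ_t$. Initially the list holds one known affine minorant. The list for $\cQ_{T+1}$ holds only the null cut. For a node $v$ of stage $t$ and a trial point $x_{a(v)}$, the \emph{subproblem} is
\begin{equation}\label{primal}
\min\Big\{c_v^\top x+\max_l\big(\theta^l+\langle\beta^l,x\rangle\big):\ x\in X_v(x_{a(v)})\Big\},
\end{equation}
where $l$ runs over the current list for $\cQ_{t+1}$. Its dual is
\begin{equation}\label{dual}
\max_{\lambda,\alpha}\Big\{\lambda^\top(b_v-B_vx_{a(v)})+\sum_l\alpha_l\theta^l:\ c_v+\sum_l\alpha_l\beta^l-A_v^\top\lambda\in K_v^*,\ \alpha\ge0,\ \sum_l\alpha_l=1\Big\}.
\end{equation}
The \emph{error} of a feasible solution of either problem is the distance from its objective value to the optimal value of \eqref{primal}.

A \emph{sampled} iteration visits the nodes of one scenario, drawn from the distribution of $(\xi_1,\ldots,\xi_T)$ independently of the past. A \emph{full} iteration visits all nodes, as in Nested Decomposition. Iteration $k$ consists of two passes.

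\medskip
\noindent\textbf{ISDDP, forward pass.} For $t=1,\ldots,T$, each visited node $v$ of stage $t$ returns a feasible solution $x_v$ of \eqref{primal}, with error at most $\delta_t^k$.

\medskip
\noindent\textbf{ISDDP, backward pass.} For $t=T,\ldots,2$ and each visited node $v$ of stage $t-1$, every child $u$ of $v$ returns a feasible solution $(\lambda_u,\alpha_u)$ of its problem \eqref{dual} at $x_v$, with error at most $\varepsilon_t^k$. The \emph{cut built at} $v$ has coefficients
\begin{equation}\label{cut}
\theta=\sum_{u\in C(v)}p_u\Big(b_u^\top\lambda_u+\sum_l\alpha_{ul}\theta^l\Big),\qquad \beta=-\sum_{u\in C(v)}p_uB_u^\top\lambda_u,
\end{equation}
and is added to the list for $\cQ_t$. By convention, the cut built at a leaf is the null cut.
\medskip

By weak duality all cuts are minorants. Hence the optimal value of \eqref{primal} at the root, called the \emph{lower bound}, is at most $\cQ_1(x_0)$. For linear programs and sampled iterations this is ISDDP-LP of \cite{guigues18}, with the initial cut kept in the list, except that we do not require the approximate solutions to be basic.

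A solver is \emph{local} if what it returns at node $v$ is computed from the data of $v$, the trial points received from $a(v)$, the cuts built at $v$, the initial cut, its own random draws, the sequence of nodes visited so far, and the numbers $n,T,S,\vartheta,\Delta$. The last two numbers are defined in Section \ref{secmain}.

\subsection{Bounding the errors}

Given vectors $\lambda_u$ for $u\in\cT(v)$, define
\begin{equation}\label{slack}
\theta_u=\sum_{w\in C(u)}p_w(b_w^\top\lambda_w+\theta_w),\qquad \beta_u=-\sum_{w\in C(u)}p_wB_w^\top\lambda_w,\qquad s_u=c_u+\beta_u-A_u^\top\lambda_u.
\end{equation}
We call $\lambda$ \emph{admissible} on $\cT(v)$ if $s_u\in K_u^*$ for all $u\in\cT(v)$. To \emph{answer with $\lambda_v$ and a given cut} means to return the solution of \eqref{dual} with $\lambda=\lambda_v$ and weight one on that cut.

\begin{prop}\label{propcert}
Let $x$ be a feasible policy and let $\lambda$ be admissible on $\cT(v)$. Then
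\begin{equation}\label{identity}
\sum_{u\in\cT(v)}\frac{\pi_u}{\pi_v}c_u^\top x_u-\Big[\lambda_v^\top(b_v-B_vx_{a(v)})+\theta_v\Big]=\sum_{u\in\cT(v)}\frac{\pi_u}{\pi_v}s_u^\top x_u.
\end{equation}
If the cut $(\theta_v,\beta_v)$ is stored, then the answer with $\lambda_v$ and this cut is feasible for \eqref{dual}. Moreover, at the trial point $x_{a(v)}$, both this answer and $x_v$ have error at most the right-hand side of \eqref{identity}.
\end{prop}

\begin{proof}
By \eqref{slack},
$$
c_v^\top x_v+\sum_{w\in C(v)}p_w\big[\lambda_w^\top(b_w-B_wx_v)+\theta_w\big]=(c_v+\beta_v)^\top x_v+\theta_v=s_v^\top x_v+\lambda_v^\top(b_v-B_vx_{a(v)})+\theta_v,
$$
which gives \eqref{identity} by backward induction. The answer is feasible because $s_v\in K_v^*$, and its value is the bracket in \eqref{identity}. Since cuts are minorants, the value of $x_v$ in \eqref{primal} is at most the first sum in \eqref{identity}. The optimal value of \eqref{primal} lies between the values of these two solutions.
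\end{proof}

\section{Small errors in DDP applied to linear programs}\label{secsmall}

\subsection{Problem formulation}

Let $m\ge1$, $\Lambda=2^{m+2}$, and $c_s=2^{m-s+1}-1$ for $s=1,\ldots,m$. For $Z\subseteq\{1,\ldots,m\}$ define
$$
\ell_Z(u)=\Lambda(1+|Z|)\Big(1-\sum_{s\in Z}u_s\Big),
$$
and let $g=\max_Z\ell_Z$. Consider the deterministic two-stage problem
\begin{equation}\label{hard}
\min\{c^\top u+g(u):u\in[0,1]^m\},
\end{equation}
with second-stage value function $g$ and initial cut $0$.

The sum of the $j$ smallest coordinates of $u$ equals $\max_\tau\{j\tau-\sum_s(\tau-u_s)^+\}$. Hence, for $u\in[-1,2]^m$, $g(u)$ is the least $\theta$ such that
$$
\theta\ge\Lambda(1+j)\Big(1-j\tau_j+\sum_sy_{js}\Big),\qquad y_{js}\ge\tau_j-u_s\qquad(0\le j\le m,\ 1\le s\le m),
$$
with $-1\le\tau_j\le2$, $0\le y_{js}\le5$, and $0\le\theta\le7\Lambda(m+1)^2$. All these inequalities are strict for $\tau_j=0$, $y_{js}=4$, and $\theta=6\Lambda(m+1)^2$. After shifting $\tau_j$ and adding slack variables, \eqref{hard} is therefore a linear program of the form \eqref{dp} satisfying (H1)--(H3). It has $O(m^2)$ variables and integer data of $O(m)$ bits. Since $g\ge\ell_\emptyset=\Lambda$ and $g(1,\ldots,1)=\Lambda$, its optimal value lies in $[\Lambda,3\Lambda/2]$.

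\subsection{Convergence analysis}

\begin{thm}[Exponential complexity of DDP with small errors]\label{thmsmall}
Consider any run of inexact DDP on \eqref{hard} in which all errors are at most $\delta=1/(40(m+1)^3)$. For every $k<2^m$, the lower bound after $k$ iterations is at most half the optimal value, and the cost of the $k$th trial point is at least $7/6$ times the optimal value.
\end{thm}

\begin{proof}
Let $w^1,\ldots,w^{2^m}$ be the points of $\{0,1\}^m$ in increasing lexicographic order, and let $Z_k$ be the set of zero coordinates of $w^k$. Put $r=1/(4(m+1))$ and $e=(2m+1)^2\delta$. We show by induction on $k\le2^m$ that the trial point $u^k$ and the cut $\mathcal{C}^k$ satisfy
\begin{equation}\label{indsmall}
\|u^k-w^k\|_1\le r,\qquad|\mathcal{C}^k-\ell_{Z_k}|\le e\ \text{ on }[0,1]^m.
\end{equation}

\emph{Forward pass.} Let $\hat g=\max(0,\mathcal{C}^1,\ldots,\mathcal{C}^{k-1})$. For $l<k$, the word $w^k$ has a one at some position of $Z_l$. Thus $\ell_{Z_l}(w^k)\le0$, and $\hat g(w^k)\le e$. Fix $u\in[0,1]^m$ and let $\eta\ge0$ be the least number with $1-\sum_{s\in Z_l}u_s\le\eta$ for all $l<k$. Then $\hat g(u)\ge\Lambda\eta-e$.

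For $j\notin Z_k$, the word $(w^k_1,\ldots,w^k_{j-1},0,1,\ldots,1)$ precedes $w^k$, so
$$
1-u_j\le\eta+\sum_{s\in Z_k,\,s<j}u_s.
$$
Since $\sum_{j>s}(c_j+1)=c_s-1$ and $\sum_j(c_j+1)\le\Lambda$, we get
$$
c^\top(u-w^k)-\|u-w^k\|_1=\sum_{s\in Z_k}(c_s-1)u_s-\sum_{j\notin Z_k}(c_j+1)(1-u_j)\ge-\Lambda\eta.
$$
Therefore $c^\top u+\hat g(u)\ge c^\top w^k+\|u-w^k\|_1-e$. For $u=u^k$, the left-hand side is at most $c^\top w^k+e+\delta$. Hence $\|u^k-w^k\|_1\le\delta+2e\le8(m+1)^2\delta\le r$.

\emph{Backward pass.} At $w^k$, the function $\ell_{Z_k}$ exceeds every other $\ell_Z$ by at least $\Lambda$. Each $\ell_Z$ is $\Lambda(m+1)$-Lipschitz for $\|\cdot\|_1$. So $g=\ell_{Z_k}$ on the $\|\cdot\|_1$-ball of radius $2r$ around $w^k$, which lies in $[-1,2]^m$. By weak duality $\mathcal{C}^k\le g$ on $[-1,2]^m$. The affine function $\ell_{Z_k}-\mathcal{C}^k$ is thus nonnegative on the ball of radius $r$ around $u^k$, and it is at most $\delta$ at $u^k$. Its partial derivatives are then at most $\delta/r$ in absolute value, so on $[0,1]^m$ its absolute value is at most $\delta+m\delta/r=e$. This proves \eqref{indsmall}.

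For $k<2^m$, the lower bound after $k$ iterations is at most $c^\top w^{k+1}+e\le\Lambda/2$. Also $Z_k\neq\emptyset$, so $g(u^k)\ge2\Lambda(1-r)\ge7\Lambda/4$.
\end{proof}

Relative to the optimal value, the errors allowed in Theorem \ref{thmsmall} are of order $2^{-m}m^{-3}$. Solving all subproblems to the final accuracy $\Tol$ can therefore cost order $1/(\Tol\log^3(1/\Tol))$ iterations on a problem whose value is of order one.

\section{Large decreasing errors in SDDP applied to conic programs}\label{secmain}

\subsection{Assumptions and algorithm}

Let $F_v$ be a logarithmically homogeneous self-concordant barrier for $K_v$, with parameter $\vartheta_v\in[1,\vartheta]$. We assume that node $v$ can evaluate $H_v(z)=\nabla^2F_v(z)$, and we write $\|h\|_z=(h^\top H_v(z)h)^{1/2}$. For linear programs, $F_v(x)=-\sum_j\log x_j$ and $\vartheta=n$. Every cone admits such a barrier with $\vartheta=O(n)$ \cite{nn}. We use the following facts, valid for $z\in\inte K_v$; see \cite[Chapter 2]{nn} and \cite[Chapter 4]{nesterov}.
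\begin{itemize}
\item[(B1)] $H_v(z)$ is positive definite, $H_v(z)z=-\nabla F_v(z)$, and $\|z\|_z^2=\vartheta_v$.
\item[(B2)] If $\|h\|_z<1$, then $z+h\in\inte K_v$ and $\|y\|_{z+h}\le\|y\|_z/(1-\|h\|_z)$ for all $y$.
\item[(B3)] $\|y\|_z\le y^\top H_v(z)z$ for all $y\in K_v$.
\item[(B4)] If the Newton step of a self-concordant function has local norm $d<1$, then the next Newton step has local norm at most $(d/(1-d))^2$.
\end{itemize}
By (B3) and the Cauchy--Schwarz inequality,
\begin{equation}\label{dualdikin}
y^\top H_v(z)(z-h)\ge(1-\|h\|_z)\|y\|_z\quad\text{for all }y\in K_v.
\end{equation}
In particular, $H_v(z)(z-h)\in K_v^*$ when $\|h\|_z\le1$.

Let $\cA$ be the affine space of families $(x_v)$ satisfying all the equality constraints, and let $R_v=\{x_v:x\in\cA\}$. Since the matrices $A_u$ have full row rank, $R_v$ is the set of solutions of $A_vx+B_vx'=b_v$ as $x'$ ranges over $R_{a(v)}$, where $R_{a(v)}=\{x_0\}$ for the root. The initialization relies on the following lemma, proved in the Appendix.

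\begin{lemma}\label{lemstart}
Let (H1)--(H3) hold and let $v$ be a node.
\begin{itemize}
\item[(i)] If the decisions at the ancestors of $v$ are feasible and interior, then $X_v(x_{a(v)})$ meets $\inte K_v$.
\item[(ii)] There is $\lambda$ with $-A_v^\top\lambda\in\inte K_v^*$.
\item[(iii)] Let $y^0,\ldots,y^n$ be independent random policies, in which each node $u$ draws its decision from $X_u(y_{a(u)})\cap\inte K_u$ according to a density on the affine hull of this set. Then $y_v^0,\ldots,y_v^n$ affinely span $R_v$ almost surely.
\end{itemize}
\end{lemma}

We call the algorithm ISDDP-N, for Newton. It proceeds by \emph{sweeps}. We first describe it for full iterations, where a sweep is one iteration. Every node keeps a \emph{reserve answer} for \eqref{dual}. The root computes its answers like the other nodes, although they are not used to build a cut.

\medskip
\noindent\textbf{ISDDP-N, Step 1: Initialization.} In the first forward pass, each node chooses an interior feasible decision $z_v^0$. In the backward pass, let $(\theta_v^0,\beta_v^0)$ be the cut just built at $v$. Node $v$ takes for $\lambda_v^0$ a multiple of the vector in Lemma \ref{lemstart}(ii), large enough that
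\begin{equation}\label{zeta}
\zeta_v:=c_v+\beta_v^0-A_v^\top\lambda_v^0-H_v(z_v^0)z_v^0\in K_v^*.
\end{equation}
It answers with $\lambda_v^0$ and this cut, and keeps this answer in reserve. In the next $n+1$ sweeps, the nodes draw the policies $y^0,\ldots,y^n$ of Lemma \ref{lemstart}(iii) in the forward passes and give their reserve answers in the backward passes.

Let $D^0$ be the value in \eqref{dual} of the first answer of the root. The parameter $\Delta$ is any number such that $\cost(x)\le D^0+\Delta$ for all feasible policies $x$. By \eqref{identity} and \eqref{zeta}, $\Delta\ge1$. Define
$$
\nu=\vartheta TS,\qquad\kappa=1+\frac1{10\sqrt\nu},\qquad I=\lceil\log_\kappa(10S\Delta)\rceil,
$$
\begin{equation}\label{schedule}
(\mu_i,\chi_i)=\begin{cases}(\kappa^i,\,1)&\text{if }0\le i\le I,\\(\kappa^{2I+1-i},\,0)&\text{if }i>I,\end{cases}\qquad\eta_i=\frac1{16S\Delta/\mu_i+12\nu}.
\end{equation}
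Set the epoch counter $i$ to $1$.

\medskip
\noindent\textbf{ISDDP-N, Step 2: Probing sweeps.} Write $z=z^{i-1}$. In this step each node $v$ learns an affine map $G_v$ that predicts the slope of the cut built at $v$. For leaves, $G_v=0$. For $\tau=T-1,\ldots,1$ and $j=0,\ldots,n$, perform the following sweep, labelled $(\tau,j)$.
\begin{itemize}
\item A node $v$ of stage at most $\tau$ returns $\bar y_v^j=z_v+\eta_{i-1}(y_v^j-z_v)$ in the forward pass and its reserve answer in the backward pass.
\item A node $v$ of stage greater than $\tau$ solves the linear system in $(x,\lambda)$
\begin{equation}\label{local}
A_vx+B_vx_{a(v)}=b_v,\qquad c_v+G_v(x)-A_v^\top\lambda=\chi_i\zeta_v+\mu_iH_v(z_v)(2z_v-x).
\end{equation}
It returns $x$ in the forward pass. In the backward pass it answers with $\lambda$ and the latest cut built at $v$.
\end{itemize}
After sweep $(\tau,n)$, each node $v$ of stage $\tau$ takes for $G_v$ an affine map that sends $\bar y_v^j$ to the slope of the latest cut built at $v$ in sweep $(\tau,j)$, for $j=0,\ldots,n$.

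\medskip
\noindent\textbf{ISDDP-N, Step 3: Newton sweep.} Perform one sweep with $\tau=0$, so that all nodes use \eqref{local}. Call its decisions $z^i$. At the end of the sweep, its answers become the reserve answers.

\medskip
\noindent\textbf{ISDDP-N, Step 4.} Increase $i$ by one and return to Step 2.
\medskip

With sampled iterations, a sweep lasts until every scenario has been drawn, and a node returns the same decision at each visit during the sweep. A node is \emph{covered} once all scenarios through it have been drawn in the sweep, counting the current iteration. A covered node answers as described above. A node not yet covered gives its reserve answer, or any feasible answer in the very first sweep.

This solver is local. After Step 1, a call costs at most one evaluation of $H_v$ and $O(n^3)$ arithmetic operations.

\subsection{Convergence analysis}

We first study a barrier method on the whole tree and then show that ISDDP-N reproduces it. Let $\omega_v=S\pi_v\ge1$ and
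$$
\langle g,h\rangle_\omega=\sum_v\omega_vg_v^\top h_v,\qquad\Phi(x)=\sum_v\omega_vF_v(x_v),\qquad\|h\|_z^2=\sum_v\omega_v\|h_v\|_{z_v}^2.
$$
Since $\omega_v\ge1$, the function $\Phi$ is self-concordant and $\|h_v\|_{z_v}\le\|h\|_z$. By (B1), $\|z\|_z^2\le\nu$.

By (B1) again, the Newton step from an interior feasible policy $z$ for minimizing $\langle c-\chi\zeta,x\rangle_\omega/\mu+\Phi(x)$ over $\cA$ leads to the minimizer over $\cA$ of
\begin{equation}\label{quad}
\Psi(x)=\frac1\mu\langle c-\chi\zeta,x\rangle_\omega+\frac12\|x-2z\|_z^2.
\end{equation}
With the notation \eqref{slack}, the optimality conditions of this problem are
\begin{equation}\label{kkt}
A_vx_v+B_vx_{a(v)}=b_v,\qquad s_v=\chi\zeta_v+\mu H_v(z_v)(2z_v-x_v)
\end{equation}
for all $v$. The constraint matrix is block triangular with diagonal blocks of full row rank, so the multipliers are unique.

Until the proof of Theorem \ref{thmmain}, $(z^i,\lambda^i,s^i)$ denotes the solution of \eqref{kkt} for $(z,\mu,\chi)=(z^{i-1},\mu_i,\chi_i)$. By \eqref{zeta}, this agrees with Step 1 for $i=0$ if we set $z^{-1}=z^0$.

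\begin{lemma}\label{lempath}
For every $i\ge0$:
\begin{itemize}
\item[(i)] $z^i$ is an interior feasible policy and $\|z^i-z^{i-1}\|_{z^{i-1}}\le1/4$;
\item[(ii)] $\lambda^i$ is admissible and $(s_v^i)^\top z_v^i\le\chi_i\zeta_v^\top z_v^i+\vartheta\mu_i$ for all $v$;
\item[(iii)] $\eta_i\|y-z^i\|_{z^i}\le1/4$ for every feasible policy $y$.
\end{itemize}
\end{lemma}

\begin{proof}
Both $\zeta_v$ and $s_v^0-\zeta_v$ belong to $K_v^*$. So \eqref{identity} at the root gives, for every feasible policy $y$,
\begin{equation}\label{range}
0\le\langle\zeta,y\rangle_\omega\le\langle s^0,y\rangle_\omega=S(\cost(y)-D^0)\le S\Delta.
\end{equation}

(i) Let $\cL$ be the direction space of $\cA$ and let $P$ be the projector onto $\cL$ that is orthogonal for $\|\cdot\|_z$. Let $H$ be block diagonal with blocks $H_v(z_v)$. The Newton step at $z$ is
$$
h(z,\mu,\chi)=P\big(z-H^{-1}(c-\chi\zeta)/\mu\big).
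$$
We show by induction that $\|h(z^i,\mu_i,\chi_i)\|_{z^i}\le1/9$. For $i=0$ this step is zero. Assume the bound for $i-1$ and write $z=z^{i-1}$.

If $i\ne I+1$, then $\chi_i=\chi_{i-1}$ and $r=\mu_{i-1}/\mu_i\in\{\kappa,1/\kappa\}$. Hence
$$
\|h(z,\mu_i,\chi_i)\|_z=\|r\,h(z,\mu_{i-1},\chi_{i-1})+(1-r)Pz\|_z\le\frac\kappa9+(\kappa-1)\sqrt\nu\le\frac14.
$$
If $i=I+1$, then $\mu_i=\mu_{i-1}\ge10S\Delta$, and the step changes by $-PH^{-1}\zeta/\mu_i$. We have
$$
\|PH^{-1}\zeta\|_z=\sup\{\langle\zeta,h\rangle_\omega:h\in\cL,\ \|h\|_z<1\}\le S\Delta,
$$
by \eqref{range}, because $z$ and $z+h$ are feasible by (B2). So the new step has norm at most $1/9+1/10\le1/4$. In both cases, $z^i$ is interior by (B2), and (B4) gives the bound $1/9$ for $i$.

(ii) Let $z=z^{i-1}$ and $h=z^i-z$. Then $s_v^i=\chi_i\zeta_v+\mu_iH_v(z_v)(z_v-h_v)$. By \eqref{dualdikin} and (B2),
\begin{equation}\label{slackbig}
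(s_v^i)^\top y_v\ge\tfrac34\mu_i\|y_v\|_{z_v}\ge\tfrac12\mu_i\|y_v\|_{z_v^i}\quad\text{for all }y_v\in K_v,
\end{equation}
so $s_v^i\in K_v^*$. Moreover, $(s_v^i)^\top z_v^i=\chi_i\zeta_v^\top z_v^i+\mu_i(\vartheta_v-\|h_v\|_{z_v}^2)$.

(iii) By \eqref{identity}, (ii), and \eqref{range},
$$
\langle s^i,y\rangle_\omega=\langle s^i,z^i\rangle_\omega+S(\cost(y)-\cost(z^i))\le2S\Delta+\nu\mu_i.
$$
Using $\omega_v\ge1$ and \eqref{slackbig}, we get $\|y\|_{z^i}\le\sum_v\omega_v\|y_v\|_{z_v^i}\le4S\Delta/\mu_i+2\nu$. Adding $\|z^i\|_{z^i}\le\nu$ gives (iii).
\end{proof}

Fix an epoch $i\ge1$ and let $(z,\mu,\chi)=(z^{i-1},\mu_i,\chi_i)$. For $0\le\tau<T$, let $x^{\tau,j}$ minimize $\Psi$ over the points of $\cA$ that agree with $\bar y^j$ at all nodes of stage at most $\tau$. There are unique multipliers $\lambda_v^{\tau,j}$ at the nodes of stage greater than $\tau$ such that \eqref{kkt} holds at these nodes. For $\tau=0$ we recover $(z^i,\lambda^i)$.

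\begin{lemma}\label{lemprobe}
We have $\|x^{\tau,j}-z\|_z\le1/2$. Consequently $x^{\tau,j}$ is a feasible policy, and $\lambda^{\tau,j}$ is admissible on $\cT(v)$ for every node $v$ of stage greater than $\tau$.
\end{lemma}

\begin{proof}
On $\cA$, the function $\Psi$ differs from $\frac12\|x-z^i\|_z^2$ by a constant. Let $P_\tau$ be the orthogonal projector, for $\|\cdot\|_z$, onto the elements of $\cL$ that vanish up to stage $\tau$. Then $x^{\tau,j}=\bar y^j+P_\tau(z^i-\bar y^j)$, that is,
$$
x^{\tau,j}-z=(\mathrm{Id}-P_\tau)(\bar y^j-z)+P_\tau(z^i-z).
$$
Each term has norm at most $1/4$ by Lemma \ref{lempath}. The other claims follow from (B2), \eqref{kkt}, and \eqref{dualdikin}.
\end{proof}

\begin{thm}[Polynomial complexity of ISDDP-N]\label{thmmain}
Let (H1)--(H3) hold and let $0<\Tol\le1$. Almost surely, ISDDP-N is well defined and all its decisions and answers are feasible for \eqref{primal} and \eqref{dual}, so that it is a run of ISDDP with a local solver. Moreover:
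\begin{itemize}
\item[(i)] in every iteration $k$ of an epoch $i\ge I+2$, the errors at stage $t$ are at most
\begin{equation}\label{errors}
\delta_t^k=\varepsilon_t^k=2\vartheta(T-t+1)\mu_{i-1};
\end{equation}
\item[(ii)] at the end of an epoch $i\ge I+1$, the cost of the feasible policy $z^i$ exceeds the lower bound by at most $\vartheta T\mu_i$;
\item[(iii)] this gap is at most $\Tol$ after
$$
N=O\Big(nT\sqrt{\vartheta TS}\,\log\frac{\vartheta TS\Delta}{\Tol}\Big)
$$
full iterations, or after an expected number $O(NS\log2S)$ of sampled iterations. The implied constants are absolute.
\end{itemize}
In particular, for a deterministic linear program, $N=O((nT)^{3/2}\log(nT\Delta/\Tol))$.
\end{thm}

\begin{proof}
We work on the event that the conclusion of Lemma \ref{lemstart}(iii) holds at all nodes. Step 1 is well defined and feasible by that lemma.

\emph{Full iterations.} Suppose that at the start of epoch $i$ every node $v$ knows $z_v^{i-1}$, and that its reserve answer consists of $\lambda_v^{i-1}$ and the stored cut $(\theta_v^{i-1},\beta_v^{i-1})$ given by \eqref{slack}. This holds for $i=1$ by \eqref{cut}.

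For a node $v$ and a vector $x$, consider \eqref{kkt} at the strict descendants of $v$, with $x_v=x$. These are the optimality conditions for minimizing
$$
\sum_{u\in\cT(v)\setminus\{v\}}\frac{\pi_u}{\pi_v}\Big[(c_u-\chi\zeta_u)^\top x_u+\frac\mu2\|x_u-2z_u\|_{z_u}^2\Big]
$$
under constraints of full row rank. The solution and the multipliers are unique and affine in $x$. Let $\Gamma_v(x)$ be the resulting vector $\beta_v$. It is the gradient of the optimal value, which is a convex quadratic function of $x$.

With $\Gamma_v$ in place of $G_v$, system \eqref{local} thus expresses optimality in a strictly convex quadratic program with constraint matrix $A_v$, and it has a unique solution. If $x_{a(v)}\in R_{a(v)}$, the first equation of \eqref{local} forces $x\in R_v$. So the solution is the same for every map $G_v$ that equals $\Gamma_v$ on $R_v$.

We show by backward induction on the stage that $G_v=\Gamma_v$ on $R_v$. Both maps vanish at the leaves. Assume the equality at all stages greater than $\tau$, and consider sweep $(\tau,j)$. At a node $v$ of such a stage, the definition of $\Gamma_v$ gives $\beta_v^{\tau,j}=\Gamma_v(x_v^{\tau,j})$. Hence $(x_v^{\tau,j},\lambda_v^{\tau,j})$ solves \eqref{local} for the trial point $x_{a(v)}^{\tau,j}$. By uniqueness, the forward pass produces the policy $x^{\tau,j}$.

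In the backward pass, comparing \eqref{cut} with \eqref{slack} shows that the cut built at each node $v$ of stage at least $\tau$ is $(\theta_v^{\tau,j},\beta_v^{\tau,j})$. All decisions and answers are therefore feasible, by Lemmas \ref{lempath}(ii) and \ref{lemprobe} and Proposition \ref{propcert}. At a node $v$ of stage $\tau$, the slope of the cut is $\Gamma_v(\bar y_v^j)$. The points $\bar y_v^j$ are the images of the $y_v^j$ under a homothety centered at $z_v\in R_v$, so they affinely span $R_v$. Thus $G_v$ exists and equals $\Gamma_v$ on $R_v$.

The case $\tau=0$ shows that Step 3 produces $z^i$, $\lambda^i$, and the cuts $(\theta_v^i,\beta_v^i)$. This completes the induction on $i$.

\emph{Sampled iterations.} We claim that in each sweep, the latest cut and the answer of a covered node are the same as with full iterations. This is clear for leaves. If $v$ is covered, then all its children were covered at the latest visit to $v$. By backward induction they gave the same answers as with full iterations, so the same cut was built at $v$. This proves the claim. The other answers are feasible, and all nodes are covered when the sweep ends. Each sweep therefore has the same effect on the solver as one full iteration.

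(i) Let $x$ be the policy of a sweep in epoch $i\ge I+2$, so that $\chi_{i-1}=\chi_i=0$ and $\mu_i\le\mu_{i-1}$. Write $z=z^{i-1}$. By Lemma \ref{lemprobe} and (B2), $2z_u-x_u\in K_u$. Lemma \ref{lempath}(ii) then gives
$$
(s_u^{i-1})^\top x_u\le2(s_u^{i-1})^\top z_u\le2\vartheta\mu_{i-1}\quad\text{for all }u.
$$
For $v$ of stage $t$ we have $\sum_{u\in\cT(v)}\pi_u/\pi_v=T-t+1$. Proposition \ref{propcert} with $\lambda^{i-1}$ now proves \eqref{errors} for all decisions and all reserve answers. For the remaining answers we apply it with $\lambda^{\tau,j}$, using
$$
(s_u^{\tau,j})^\top x_u=\mu_i(\vartheta_u-\|x_u-z_u\|_{z_u}^2)\le\vartheta\mu_{i-1}.
$$

(ii) The lower bound is at least the value of the reserve answer of the root. By \eqref{identity} and Lemma \ref{lempath}(ii), this value is at least $\cost(z^i)-\vartheta T\mu_i$.

(iii) We have $\vartheta T\mu_i\le\Tol$ for $i=2I+1+\lceil\log_\kappa(\vartheta T/\Tol)\rceil$. Since $\log\kappa\ge1/(11\sqrt\nu)$, this index is $O(\sqrt\nu\log(\nu\Delta/\Tol))$. Step 1 has $n+2$ sweeps and each epoch has $(n+1)(T-1)+1$, which gives $N$. There are at most $S$ scenarios, each of probability at least $1/S$. A sweep thus lasts more than $l$ sampled iterations with probability at most $Se^{-l/S}$, and its expected length is $O(S\log2S)$.
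\end{proof}

\begin{rem}[Choice of the parameters]
The errors \eqref{errors} decrease linearly with the stage, like those recommended in \cite{guigues18}. Along the iterations, the factor $1/k$ used there is replaced by a geometric decay. The first $I+1$ epochs only serve to reach the central path.

The parameter $\Delta$ enters only through its logarithm. Consider a linear program whose stage data are rational, with bit size at most $L$. Take for $z_v^0$ a basic solution of the linear program that maximizes the smallest coordinate. Take for $\lambda_v^0$ the least suitable nonnegative integer multiple of a basic solution of $-A_v^\top\lambda\ge(1,\ldots,1)^\top$. Each stage then multiplies the common denominator of the decisions, and the size of the decisions and multipliers, by at most $2^{\mathrm{poly}(L)}$. So $\Delta$ can be fixed in advance with $\log\Delta$ polynomial in $L$ and $T$. In particular, ISDDP-N solves \eqref{hard} in a number of iterations polynomial in $m$ and $\log(1/\Tol)$, whereas exact DDP needs $2^m$.
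\end{rem}

\begin{rem}[Role of the cuts]
The solver uses the cuts to learn slopes and to certify its answers. It does not minimize their maximum, and the policy in Theorem \ref{thmmain}(ii) is the one generated by the inexact forward passes. The proof needs only the reserve cut and the latest cut of each node to be stored. The other cuts may be deleted, and any further valid cuts may be added.
\end{rem}

\section{Dependence on the number of scenarios}\label{secrounds}

We now consider algorithms that know the whole problem except the convex last-stage cost. They access this cost through an oracle that returns its value and a subgradient at a feasible state. A \emph{round} is a batch of at most $S^2$ queries, chosen on the basis of the previous rounds. A full iteration of ISDDP that obtains its last-stage cuts from the oracle is one round. For $T=2$, a cutting plane method needs a number of rounds that does not depend on $S$.

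\begin{thm}[Lower bound on the number of passes]\label{thmrounds}
Let $\gamma>0$. For infinitely many $T$ there is a family of $T$-stage convex problems, differing only in their last-stage cost, with the following properties.
\begin{itemize}
\item[(i)] The noise is stagewise independent, with $S$ equally likely scenarios and $\log S=\Theta(T\log T)$. The decisions range over fixed polytopes in a unit cube of dimension $T^{O(1)}$. The stage costs are $1$-Lipschitz for $\|\cdot\|_1$. The implied constants depend only on $\gamma$.
\item[(ii)] For a suitable oracle, every randomized algorithm that estimates the optimal value of each problem within $1/(3S)$ with probability at least $2/3$ needs at least $S^{1/3-\gamma}$ rounds in the worst case.
\end{itemize}
\end{thm}

\subsection{Problem formulation}

Fix an integer $C\ge1$ with $C/(3C+4)\ge1/3-\gamma$, and let $h\ge128$ be a power of two. Set
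$$
T=h+1,\qquad m=h^C,\qquad d=16h,\qquad q=8md,\qquad\rho=\frac dq=\frac1{8m},\qquad R=m^h.
$$
Let $\cP$ be the set of polynomials of degree less than $d$ over the field $\mathbb{F}_q$. Two distinct elements of $\cP$ agree on at most a fraction $\rho$ of $\mathbb{F}_q$. The family is indexed by maps $f:\cP\to\cP$, and its optimal value will depend on the $R$th iterate $f^R(0)$.

For $a\in\cP$, let $E(a)$ be the $q\times q$ matrix whose entry $(i,w)$ is $1$ if $a(i)=w$ and $0$ otherwise. For a $q\times q$ matrix $M$, let
$$
D_a(M)=\frac1q\sum_{i\in\mathbb{F}_q}\ \sum_{w\ne a(i)}M_{iw}.
$$
Then $D_a(E(a))=0$, and $1-\rho\le D_a(E(a'))\le1$ for $a'\ne a$. A \emph{block} is a pair $y=(y^-,y^+)$ of such matrices. For $0\le j\le h$ define
$$
V_j(y)=\max\Big\{0,\ \max_{a\in\cP}\big[D_{f^{m^j}(a)}(y^+)-3D_a(y^-)\big]\Big\}.
$$
These functions are convex and $1$-Lipschitz for $\|\cdot\|_1$. One may read the block $(E(a),E(b))$ as the claim that $b=f^{m^j}(a)$, and $V_j$ as a penalty on false claims.

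Let $\Xi=\{1,\ldots,m\}\times\mathbb{F}_q\times\mathbb{F}_q$. To a \emph{chain} $(a_0,\ldots,a_m)\in\cP^{m+1}$ we associate the vector $x$ with blocks
$$
x_{\inn}=(E(a_0),E(a_m)),\qquad x_{(l,i,w)}=\begin{cases}(E(a_{l-1}),E(a_l))&\text{if }a_{l-1}(i)=w,\\0&\text{otherwise,}\end{cases}\qquad(l,i,w)\in\Xi.
$$
Let $X$ be the convex hull of $0$ and these vectors. Each point of $X$ is represented by a measure on chains with mass at most one. Fix $U\subset\mathbb{F}_q$ with $q/2$ elements, and let $\xi_2,\ldots,\xi_T$ be independent and uniform on $\Xi$. The problem is as follows.
\begin{itemize}
\item Stage 1 chooses $x_1$ in the convex hull of the vectors of chains with $a_0=0$. It pays the sum of the entries $(0,w)$, $w\in U$, of $(x_1)_{\inn}^+$. This is the mass of the chains with $a_m(0)\in U$.
\item Stage $t=2,\ldots,h$ receives the block $y_t=(x_{t-1})_{\xi_t}$, chooses $x_t\in X$, and pays $\|(x_t)_{\inn}-y_t\|_1$.
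\item Stage $T$ receives $y_T=(x_h)_{\xi_T}$ and pays $V_0(y_T)$.
\end{itemize}
The dimension is $2q^2(1+mq^2)$ and $S=(mq^2)^h$, so property (i) holds. Since $m^3\le mq^2\le h^{3C+4}$, we have $S^{1/3-\gamma}\le R\le S^{1/3}$. Also $|\cP|=q^{16h}\ge S^5$.

\subsection{Complexity analysis}

The key point is that the factor $3$ in the definition of $V_j$ does not have to grow with $j$.

\begin{lemma}\label{lemsound}
For $x\in X$, $1\le j\le h$, and $\xi$ uniform on $\Xi$, we have $V_j(x_{\inn})\le2mq\,\mathbb{E}[V_{j-1}(x_\xi)]$.
\end{lemma}

\begin{proof}
Let the measure $\phi$ represent $x$, and fix $a\in\cP$. Define
$$
a_l^*=f^{lm^{j-1}}(a),\qquad e_l=\phi(a_l\ne a_l^*),\qquad v_l=\frac1q\sum_{i,w}V_{j-1}(x_{(l,i,w)}).
$$
For $l\ge1$ and $i\in\mathbb{F}_q$, the block $y=x_{(l,i,w)}$ with $w=a_{l-1}^*(i)$ satisfies
\begin{align*}
D_{a_l^*}(y^+)&\ge(1-\rho)\,\phi(a_{l-1}=a_{l-1}^*,\ a_l\ne a_l^*)\ge(1-\rho)(e_l-e_{l-1}),\\
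D_{a_{l-1}^*}(y^-)&\le\phi\big(a_{l-1}\ne a_{l-1}^*,\ a_{l-1}(i)=a_{l-1}^*(i)\big).
\end{align*}
The average over $i$ of the last expression is at most $\rho e_{l-1}$. Since $V_{j-1}\ge0$ and $V_{j-1}(y)\ge D_{a_l^*}(y^+)-3D_{a_{l-1}^*}(y^-)$, we obtain $v_l\ge(1-\rho)(e_l-e_{l-1})-3\rho e_{l-1}$. As $\rho=1/(8m)$, this gives
$$
e_l\le\Big(1+\frac3{7m}\Big)e_{l-1}+\frac87v_l.
$$
Now $e_0\le\frac87D_a(x_{\inn}^-)$ and $\frac87\exp(3/7)<2$. Therefore
$$
D_{a_m^*}(x_{\inn}^+)\le e_m\le2D_a(x_{\inn}^-)+2\sum_{l=1}^mv_l.
$$
Finally, $a_m^*=f^{m^j}(a)$ and $\sum_lv_l=mq\,\mathbb{E}[V_{j-1}(x_\xi)]$.
\end{proof}

\begin{lemma}\label{lemvalue}
Let $b=f^R(0)$. The optimal value is $0$ if $b(0)\notin U$, and it is at least $1/S$ if $b(0)\in U$.
\end{lemma}

\begin{proof}
All costs are nonnegative. Suppose that $b(0)\notin U$. At a stage $t\le h$, let $j=h+1-t$. On receiving the block $(E(a),E(f^{m^j}(a)))$, choose the chain $a_l=f^{lm^{j-1}}(a)$. On receiving $0$, choose $0$. At stage 1, use the same chain with $a=0$. The first $h$ stages then cost nothing, and $y_T$ is either $0$ or of the form $(E(a'),E(f(a')))$. In both cases $V_0(y_T)=0$, because $3D_a(E(a'))\ge1$ for $a\ne a'$.

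Suppose now that $b(0)\in U$, and take any policy. Applying Lemma \ref{lemsound} and the Lipschitz property of $V_j$ at each stage shows that the expected cost of stages $2,\ldots,T$ is at least $(2mq)^{-h}V_h((x_1)_{\inn})$. Represent $x_1$ by a probability measure on chains with $a_0=0$, and let $e$ be the mass of those with $a_m\ne b$. Stage 1 costs at least $1-e$. Taking $a=0$ in the definition of $V_h$ gives $V_h((x_1)_{\inn})\ge\frac78e$. The total cost is thus at least $\frac78(2mq)^{-h}\ge1/S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrounds}]
We first show that a query reveals at most one value of $f$. In a feasible block $y$, the entries are nonnegative and all rows of $y^-$ and $y^+$ have the same sum $\sigma$. The term of $V_0(y)$ indexed by $a$ can be positive only if $D_a(y^-)<\sigma/3$. For $a\ne a'$ we have $D_a(y^-)+D_{a'}(y^-)\ge(1-\rho)\sigma$. So at most one $a$ satisfies this condition, and it is determined by $y$ alone. The oracle returns the gradient of that term if the term is positive, and the subgradient $0$ otherwise. Its reply depends only on $y$ and $f(a)$.

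By Lemma \ref{lemvalue}, an algorithm as in (ii) decides whether $(f^R(0))(0)\in U$ with probability at least $2/3$, using at most $S^2$ evaluations of $f$ per round. Suppose it uses at most $R-1$ rounds.

Let $b_0=0$ and let $b_1,\ldots,b_R$ be independent and uniform on $\cP$. For $r\le R$, set $f_r(a)=b_j$ for the least $j\le r$ with $b_{j-1}=a$, and $f_r(a)=0$ if there is no such $j$. Take $f=f_R$. Compare the true run with a modified run in which round $r$ is answered using $f_r$. In the modified run, the queries of round $r$ are independent of $b_r,\ldots,b_R$, and the output is independent of $b_R$. This output predicts whether $b_R(0)\in U$ with probability $1/2$.

The two runs coincide, and $f^R(0)=b_R$, unless two of $b_0,\ldots,b_{R-1}$ are equal or some query of a round $r$ of the modified run lies in $\{b_r,\ldots,b_{R-1}\}$. These events have total probability at most $(R^2+R^2S^2)/|\cP|\le2/S^2$. The success probability, averaged over $f$, is thus at most $1/2+2/S^2<2/3$, a contradiction.
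\end{proof}

\begin{rem}[Comparison with Theorem \ref{thmmain}]
These problems can be written in the form \eqref{dp}, as explained in Section \ref{seccuts}. Theorem \ref{thmmain} then gives a number of full iterations of order $\sqrt S\log(\Delta/\Tol)$, up to a factor polynomial in $T$. The two theorems assume different access to the last stage: Hessians of a barrier in one case and subgradients in the other. Theorem \ref{thmrounds} says nothing about linear programs given explicitly.
\end{rem}

\section{Conclusion}

We showed that inexact solves can change the complexity class of Dual Dynamic Programming. With uniformly small errors the method can take exponentially many iterations, whichever solutions are returned. With large errors that decrease geometrically, a local solver makes the number of iterations polynomial in the dimension, the number of stages, the inverse of the smallest scenario probability, and the number of correct digits. For black-box methods, a power of the number of scenarios cannot be avoided.

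Several questions remain. We do not know the right exponent of $S$, for which our results suggest a value between $1/3$ and $1/2$. We also do not know whether a local solver restricted to basic solutions, such as a truncated simplex method, can be polynomial. Finally, our analysis assumes exact arithmetic and uses short steps, and we have not tested ISDDP-N numerically.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lemstart}.}

(i) Let $\bar x$ be an interior feasible policy, and let $x$ denote the given decisions at the ancestors of $v$. For small $\gamma>0$, the decisions $x'=x+\gamma(x-\bar x)$ at these ancestors are feasible. By (H2) there is $x_v'\in X_v(x_{a(v)}')$. The point $(x_v'+\gamma\bar x_v)/(1+\gamma)$ belongs to $X_v(x_{a(v)})\cap\inte K_v$.

(ii) Suppose that the range of $A_v^\top$ does not meet $\inte K_v^*$. By separation, some $h\ne0$ is orthogonal to this range and has nonnegative inner product with all of $K_v^*$. Then $h\in\ker A_v\cap K_v$, which contradicts the boundedness in (H2).

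(iii) We show by induction on the stage that a random decision $y_v$ lies in any given proper affine subspace $V$ of $R_v$ with probability zero. Let $L(x')=\{x:A_vx+B_vx'=b_v\}$. By (i), conditionally on the decisions at its ancestors, $y_v$ has a density on $L(y_{a(v)})$. So the conditional probability that $y_v\in V$ is zero unless $L(y_{a(v)})\subseteq V$.

The set $\{x'\in R_{a(v)}:L(x')\subseteq V\}$ is affine or empty. It differs from $R_{a(v)}$, because $R_v$ is the union of the sets $L(x')$. It is therefore empty if $v$ is the root, and otherwise it has probability zero by induction.

Consequently, as long as $y_v^0,\ldots,y_v^{j-1}$ do not affinely span $R_v$, the point $y_v^j$ almost surely lies outside their affine hull. Since $\dim R_v\le n$, the $n+1$ points span $R_v$ almost surely. \hfill$\square$

\end{document}
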